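# Sharp Consensus-Time Exponents for Opinion Dynamics with Regular Generalized Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized-bias opinion models reach consensus on every strongly connected influence graph, as the DeGroot model does. This paper determines how much longer they can take. It considers *regular* models: self-influences and bias factors are bounded below, and when two opinions are close, the bias factor is close to a function of opinion common to all agents. Let $\omega$ be the modulus of this closeness, and let $\tau$ be the time DeGroot agents need, on the same graph, to come within $1/2$ of each other. The worst-case time for biased agents is $e^{\Theta(L)}$, where $L=\tau\,\omega(e^{-L})^2$. It is polynomial in $\tau$ exactly when $\omega$ is Hölder. For Hölder exponent $\gamma$ it is $\tau^{(1+\gamma)/(2\gamma)}$ up to a polylogarithmic factor, and a symmetric confirmation bias attains this exponent. The bounds hold on directed graphs and do not depend on the number of agents.

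## 1 Introduction

People in a social network revise their opinions by listening to one another, and their cognitive biases affect how much weight each opinion receives. Models of social learning ask whether this process ends in agreement. The time it takes also matters, since a community that agrees only after a very long time is polarized for all practical purposes.

In the DeGroot model [5], agents repeatedly average the opinions of their neighbors in a weighted directed graph. The time $\tau$ they need to approach consensus is the mixing time of the associated Markov chain, which is known for many networks.

Paz, Rocha, Tobón, and Valencia [15] introduced *generalized-bias models*, following the disagreement biases of [1]. In these models, each influence is multiplied by a continuous function of the current opinions. This captures confirmation bias and in-group favoritism, among others. Their main theorem is that strong connectivity still guarantees consensus, but it gives no rate. Even when the bias changes each influence by a factor of at most two, the standard contraction argument only gives a bound exponential in $\tau$.

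This paper shows how far that theorem can be made quantitative for *regular* models. In such a model, self-influences and bias factors are bounded below. Moreover, two agents who nearly agree discount each other according to a function of opinion shared by the whole community, up to an error given by a modulus of continuity $\omega$.

The first result determines the logarithm of the worst-case consensus time, up to a constant factor, for every $\omega$. It implies that continuity alone gives no subexponential bound, and that a polynomial bound holds exactly for Hölder moduli. The second result determines the polynomial: for Hölder exponent $\gamma$, its degree is $(1+\gamma)/(2\gamma)$. Each lower bound uses one fixed bias function, on graphs where every agent listens to at most two others.

For Lipschitz biases the degree is one. In particular, the inter-group bias studied in [15] takes $O(\tau\log^6\tau)$ steps on every strongly connected graph with self-influences bounded below.

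## 2 Preliminaries

There are $N\ge2$ agents. Inequalities and scalar functions are applied to vectors entrywise. The *spread* of a vector $x$ is $\operatorname{osc}(x)=\max x-\min x$.

Let $P$ be an irreducible stochastic matrix with positive diagonal. Its stationary distribution is $\pi$, and $\pi x=\sum_i\pi_ix_i$. Its *mixing time* is the least $t$ such that $\operatorname{osc}(P^tx)\le1/2$ for all $x\in[0,1]^N$. This agrees with the usual total-variation mixing time up to a constant factor. For $\theta\in(0,1]$, let
$$Q_\theta=(1-\theta)\,\mathrm{Id}+\theta P .$$

A constant $\lambda\in(0,1/2]$ is fixed throughout. The following standard estimate is proved in Appendix A.

**Lemma 1.** *If $P$ has mixing time at most $\tau$, then for all $\theta\in[\lambda,1]$, $x\in[0,1]^N$, and $k\ge0$,*
$$\max_i\,|(Q_\theta^kx)_i-\pi x|\le 2e^{-\lambda k/(2\tau)} .$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)>0$. It is *Hölder* if $\omega(d)=O(d^\gamma)$ as $d\to0$, for some $\gamma>0$. Constants, and the meaning of "large $\tau$", may depend on $\lambda$ and $\omega$. They never depend on $N$ or on the graph.

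## 3 Regular Generalized-bias Opinion Models

This section recalls the models of [15] and defines the quantity to be estimated.

### 3.1 Updates with Bias Factors

An *influence graph* $G$ assigns an influence $I_{j,i}\in[0,1]$ of agent $j$ over agent $i$. Let $A_i=\{j: I_{j,i}>0\}$. The normalized influences form the stochastic matrix $P_{ij}=I_{j,i}/\sum_kI_{k,i}$.

**Definition 1 ([15]).** A *generalized-bias model* consists of an influence graph, an initial state $x^0\in[0,1]^N$, and the update
$$x_i^{t+1}=x_i^t+\sum_{j\in A_i}P_{ij}\,\alpha_{i,j}(x^t)\,(x_j^t-x_i^t). \tag{1}$$
The *bias factors* $\alpha_{i,j}:[0,1]^N\to[0,1]$ are continuous, and positive when $x_i\ne x_j$. Each agent $i$ has some $j\in A_i$ with $\alpha_{i,j}<1$.

Equation (1) has the form $x^{t+1}=\mathbf A(x^t)x^t$ with $\mathbf A(x)$ stochastic. Hence $\min x^t$ never decreases and $\max x^t$ never increases. The DeGroot update is $x^{t+1}=Px^t$.

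**Theorem 1 ([15]).** *In a generalized-bias model on a strongly connected graph, all opinions converge to a common value.*

All graphs below have self-loops. The factor $\alpha_{i,i}$ multiplies zero in (1), so it is set to $1/2$. This meets the last condition of Definition 1.

### 3.2 Regularity

Arbitrary constant factors $\alpha_{i,j}$ simply replace $G$ by another weighted graph. A comparison with DeGroot on $G$ therefore calls for a condition that ties the factors together when agents agree.

**Definition 2.** A generalized-bias model on a strongly connected graph is *$\omega$-regular* if there is a function $s:[0,1]\to[\lambda,1]$, called the *susceptibility*, such that for all $i$, all $j\in A_i\setminus\{i\}$, all $x\in[0,1]^N$, and all $y\in[0,1]$:

1. $P_{ii}\ge\lambda$ and $\alpha_{i,j}(x)\ge\lambda$, and
2. $|\alpha_{i,j}(x)-s(y)|\le\omega(|x_i-y|+|x_j-y|)$.

The second condition implies $|s(y)-s(y')|\le\omega(2|y-y'|)$. It holds whenever $\alpha_{i,j}(x)=a(x_i,x_j)$ for a shared function $a$ with modulus of continuity $\omega$, with $s(y)=a(y,y)$. It also allows factors that differ between edges and depend on the whole state.

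**Definition 3.** The *consensus time* of a model is the least $t$ with $\operatorname{osc}(x^t)\le1/2$. The *DeGroot time* $\tau(G)$ is the mixing time of $P$. For an integer $\tau$, let $T_\omega(\tau)$ be the supremum of the consensus times of all $\omega$-regular models with $\tau(G)\le\tau$.

In a regular model, $\mathbf A(x)\ge\lambda P$ entrywise. Every $\tau$ steps therefore multiply the spread by at most $1-\lambda^\tau/2$. This gives the baseline $T_\omega(\tau)=O(\tau\lambda^{-\tau})$.

## 4 Consensus Time and Tightness

This section states the main results and constructs the slow networks. Let $L=L_\omega(\tau)$ be the unique positive solution of
$$L=\tau\,\omega(e^{-L})^2 .$$
It tends to infinity with $\tau$.

**Theorem 2 (Arbitrary Modulus).** *For every modulus $\omega$ there is $C$ such that, for large $\tau$,*
$$\tfrac1{22}\,e^{L/200}\le T_\omega(\tau)\le e^{CL}.$$
*The lower bound holds with the single bias factor $1-\min\{\frac12,\ \omega(\max\{x_j-x_i,0\})\}$ on all edges.*

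**Corollary 1.**

1. *$T_\omega$ is bounded by a polynomial if and only if $\omega$ is Hölder.*
2. *If $\omega(d)=(\log(1/d))^{-p}$ near $0$, with $p>0$, then $T_\omega(\tau)=\exp\Theta(\tau^{1/(2p+1)})$.*
3. *For every positive $f(\tau)=o(\tau)$, some modulus satisfies $T_\omega(\tau)\ge e^{f(\tau)}$ for large $\tau$.*

*Proof.* If $\omega$ is Hölder, then $L=O(\tau e^{-2\gamma L})$, so $L=O(\log\tau)$. Conversely, if $L\le C'\log\tau$ for large $\tau$, then $\omega(\tau^{-C'})^2\le L/\tau\le\tau^{-1/2}$. By monotonicity, $\omega$ is Hölder.

In the second case, $L^{2p+1}=\tau$.

For the third, let $\tilde f=200(f+4)$. By taking a concave majorant, choose a modulus with $\omega(e^{-\tau})^2\ge\tilde f(\tau)/\tau$. Then $L\ge\tilde f(\tau)$ as soon as $\tilde f(\tau)\le\tau$. ∎

**Theorem 3 (Hölder Modulus).** *Let $\omega(d)=Hd^\gamma$ with $H>0$ and $0<\gamma\le1$. There are $c,C>0$ such that, for large $\tau$,*
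$$c\,\tau^{\frac{1+\gamma}{2\gamma}}\le T_\omega(\tau)\le C\,\tau^{\frac{1+\gamma}{2\gamma}}(\log\tau)^{2+4/\gamma}.$$
*For models with constant susceptibility, the upper bound holds without the logarithmic factor. The lower bound holds for one such bias, the confirmation bias*
$$\alpha_{i,j}(x)=1-\sigma|x_i-x_j|^\gamma,\qquad \sigma=\min\{H,\tfrac12\}. \tag{2}$$

The proof also shows that spread $\varepsilon$ is reached within the general upper bound of Theorem 3 plus $O(\tau\log^5\tau\cdot\log(1/\varepsilon))$ steps.

The exponent has a simple explanation. Consider opinions within distance $h$ of the minimum. Along a random walk of $\tau$ steps, typical disagreements there have size $h/\sqrt\tau$. The bias then accumulates a drift of $\tau(h/\sqrt\tau)^{1+\gamma}$, which is below $h$ when $h\le\tau^{-(1-\gamma)/(2\gamma)}$. The minimum can thus be expected to gain this amount every $\tau$ steps.

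The main difficulty is a non-constant susceptibility. It changes the speed of the walk, and on directed graphs such changes can alter the order of the mixing time [2]. The proof uses two complementary facts. On a range of opinions where the dynamics is nearly linear, short time averages are controlled by mixing. Once short averages are controlled, nonlinearity removes extreme opinions and leaves a range where the dynamics is still more linear. The upper bounds are proved in Appendix B.

**Slow networks.** Two agents with $P_{12}=P_{21}=1/\tau$ have DeGroot time at most $\tau$. From the state $(0,1)$, their consensus time is at least $\tau/4$ under any bias. This proves the lower bound of Theorem 3 for $\gamma=1$, and that of Theorem 2 when $L<\log\tau$.

The remaining cases use a leader, agent $0$, and followers $1,\dots,n$. In both theorems the bias satisfies $\alpha_{i,j}(x)(x_j-x_i)=\beta(x_j-x_i)$ for a nondecreasing, $1$-Lipschitz function $\beta$. Indeed, if $\bar\omega$ is a modulus that is at most $1/2$ on $[0,1]$, then by concavity the derivative of $d\,\bar\omega(d)$ lies in $[0,1]$ there. The models below are $\omega$-regular with $s\equiv1$ and $P_{ii}\ge1/2$.

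**Lemma 2.** *Let rows $1,\dots,n$ of $P$ be given. Suppose that the chain can reach every state from $n$, and reaches $0$ from every state in expected time at most $W$. Suppose that $\zeta>0$ and $y\in[0,1]^{n+1}$ satisfy $y_0=1$, $y_n\le1/4$, and*
$$\sum_jP_{ij}\,\beta(y_j-y_i)\le\zeta\qquad(1\le i\le n). \tag{3}$$
*Then row $0$ can be chosen so that $P_{00}\ge1/2$, the graph is strongly connected, $\tau(G)\le\lceil4W\rceil$, and the consensus time from $(1,0,\dots,0)$ is at least $1/(8\zeta)$.*

*Proof.* Let $k=\lceil4W\rceil$, $P_{0n}=\min\{\zeta,1/(4k)\}$, and $P_{00}=1-P_{0n}$. Within $k$ steps the chain reaches $0$ with probability at least $3/4$, and leaves it with probability at most $1/4$. Thus every entry in column $0$ of $P^k$ is at least $1/2$, and $\tau(G)\le k$.

Extend $\beta$ by constants outside $[-1,1]$. The update preserves order and commutes with adding a constant. Inequality (3) also holds for $i=0$, so induction gives $x^t\le y+t\zeta$. Moreover, $x_0^t\ge1-t\zeta$. Hence $\operatorname{osc}(x^t)\ge3/4-2t\zeta$. ∎

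*Proof of the lower bound in Theorem 2.* Let $\tau$ be large and $L\ge\log\tau$. Put $\bar\omega=\min\{\frac12,\omega\}$ and
$$b=\tfrac12\,\omega(e^{-L})=\tfrac12\sqrt{L/\tau}\le\tfrac14,\qquad n=\lfloor L/(200b)\rfloor .$$
Follower $i$ puts weight $1/4$ on $i-1$, weight $e^{-b}/4$ on $i+1$ if $i<n$, and the rest on itself. The position of the chain decreases by at least $b/8$ per step in expectation. So $W=8n/b\le0.16\,\tau$ is admissible, and $\lceil4W\rceil\le\tau$.

Take $y_i=e^{-bi}$, so that $y_n\le1/4$. Since $b\ge\frac12e^{-L/2}$, the gaps $d_i=y_{i-1}-y_i$ satisfy $d_i\ge be^{-bn}\ge e^{-L}$. Therefore $\bar\omega(d_i)\ge2b$. For $i<n$, the left side of (3) equals
$$\tfrac14\,d_i\big(1-\bar\omega(d_i)-e^{-2b}\big)\le0 .$$
For $i=n$ it is at most $\zeta=e^{-bn}\le e^{1-L/200}$. Lemma 2 applies, and $8e<22$. ∎

*Proof of the lower bound in Theorem 3.* Let $\gamma<1$ and $\beta(d)=d(1-\sigma|d|^\gamma)$. Put
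$$C_\gamma=\frac2\gamma\,3^{1+1/\gamma},\qquad \Gamma=\frac{4C_\gamma}{\sigma(2^\gamma-1)},\qquad e_i=\Big(\frac{\Gamma}{i+i_0}\Big)^{1/\gamma},$$
where $i_0$ is large enough that $\sum_{i\ge1}e_i\le1/2$. For $i\ge3$, the mean value theorem gives
$$e_{i-2}-e_i\le \frac{C_\gamma e_i}{i+i_0}=\frac{C_\gamma}{\Gamma}\,e_i^{1+\gamma}.$$

Let $n=\lfloor\sqrt{\tau/12}\rfloor$. The followers have these weights, with the remainder placed on themselves:

- each $i<n$ puts weight $1/3$ on $i+1$;
- each $i\ge3$ puts weight $1/6$ on $i-2$;
- followers $1$ and $2$ put weight $\kappa=e_2/12$ on the leader.

To bound the hitting time, let $V(0)=0$ and $V(i)=2n^2-(n-i)^2$ for $i\ge1$. The expected change of $V$ in one step is $-1$ at $3\le i<n$ and $-2/3$ at $n$. At $1$ and $2$ it is at most $2n/3-\kappa n^2\le-1$ for large $n$. Thus $W=3n^2$ is admissible, and $4W\le\tau$.

Let $d_i=e_i-e_n$, $y_0=1$, and $y_i=d_i+\dots+d_n$ for $i\ge1$. Then $y_n=0$. For $i\in\{1,2\}$, the left side of (3) is at most $\kappa-d_i/6\le0$ for large $n$. For $i\ge3$, six times the left side equals
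$$
\begin{aligned}
\beta(d_{i-2}+d_{i-1})-2\beta(d_i)&\le 2(e_{i-2}-e_i)+\beta(2d_i)-2\beta(d_i)\\
&\le 2\sigma(2^\gamma-1)\Big(\tfrac14e_i^{1+\gamma}-d_i^{1+\gamma}\Big).
\end{aligned}
$$
If $e_i\ge2e_n$, then $d_i\ge e_i/2$ and this is nonpositive. Otherwise it is $O(e_n^{1+\gamma})$. So (3) holds with $\zeta=O(n^{-1-1/\gamma})$. By Lemma 2, the consensus time is $\Omega(n^{1+1/\gamma})=\Omega(\tau^{(1+\gamma)/(2\gamma)})$. ∎

## 5 Intergroup and Confirmation Bias: A Case Study

The case study in [15] divides opinions into progressive, moderate, and conservative, with boundaries at $0.45$ and $0.55$. Its bias factor is $a(x_i,x_j)$ for a piecewise-defined assessment function $a$. Comparing the nine cases shows that
$$a(x,y)=\tfrac34+\tfrac14\chi(x)\chi(y),\qquad \chi(x)=\max\{-1,\min\{1,20x-10\}\}. \tag{4}$$
This function takes values in $[1/2,1]$ and satisfies $|a(x,y)-a(z,z)|\le5(|x-z|+|y-z|)$. Its susceptibility $a(z,z)$ is not constant: it equals $1$ outside the moderate range and $3/4$ at $z=1/2$. Theorem 3 applies with $\omega(d)=5d$.

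**Corollary 2.** *Let $G$ be strongly connected, with $P_{ii}\ge\lambda$ for all $i$ and DeGroot time at most $\tau$, where $\tau\ge2$. Under the inter-group bias (4), the consensus time from every initial state is $O(\tau\log^6\tau)$.*

**Example 1.** Consider the confirmation bias $1-\frac1{100}|x_i-x_j|^{1/3}$. It changes no influence by more than one percent. By Theorem 3, its worst-case consensus time on the graphs of Corollary 2 is $\Theta(\tau^2)$. The inter-group bias (4) halves all influence between progressives and conservatives, yet its worst case is nearly linear in $\tau$.

Within regular models, the worst-case exponent is thus governed by the reaction to small disagreements, and the strength of the bias affects only the constants.

## 6 Concluding Remarks

This paper compared the consensus time of regular generalized-bias models with that of the DeGroot model on the same graph. Theorem 2 identifies Hölder continuity as the exact condition for a polynomial comparison, and Theorem 3 gives the optimal exponent.

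Convergence of averaging with changing weights is classical [10]. Consensus theorems for cognitive biases appear in [1,15] and have recently been extended to changing influence and partial synchrony [14]. These works do not compare the consensus time with the DeGroot time.

The closest quantitative results concern time-varying averaging. Bounds polynomial in $N$ are known, under lower bounds on the weights, for doubly stochastic matrices [12] and for matrices with a common Perron vector [3]. Without such structure, convergence need not be polynomial [13]. On a directed graph the matrices $\mathbf A(x)$ generally have no common Perron vector. Mixing times are also known to be sensitive to small changes of weights [6] and, on directed graphs, to changes of laziness [2]. The upper bounds here are possible because the perturbation is tied to the opinions being averaged.

Several ideas in the proofs come from partial differential equations. Reducing the spread through a one-sided estimate follows the use of Harnack inequalities [11]. The exponential change of variables is in the spirit of the Cole–Hopf transformation [7]. Integrating a conservation law, and the principle that persistent oscillations force its flux to be affine, go back to Lax [9] and Tartar [16]. Lemma 2 is a standard comparison argument for order-preserving maps [4]. The power-law profile in Theorem 3 is a discrete analogue of the blow-up solutions of Lasry and Lions [8].

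It remains open whether any logarithmic factor is needed in Theorem 3 for non-constant susceptibility, and in particular for the bias (4). The results also do not cover asynchronous updates or graphs without self-influence.

## A Markov Chains and Conservation Laws

In both appendices, $P$ is irreducible, has $P_{ii}\ge\lambda$ for all $i$, and has mixing time at most $\tau$.

### A.1 Markov Chains

*Proof of Lemma 1.* By linearity, $\operatorname{osc}(P^rx)\le2\cdot2^{-r/\tau}$. The matrix $Q_\theta^k$ is the expectation of $P^r$ when $r$ is binomial with parameters $k$ and $\theta$. Hence
$$\operatorname{osc}(Q_\theta^kx)\le2\big(1-\theta(1-2^{-1/\tau})\big)^k\le2e^{-\lambda k/(2\tau)}.$$
The number $\pi x=\pi Q_\theta^kx$ lies between the extreme entries of $Q_\theta^kx$. ∎

A *backward walk* is a Markov chain on agent–time pairs. It moves from $(i,t+1)$ to $(j,t)$ with probability $(Q_\theta)_{ij}$, where $\theta=\theta(i,t)\in[\lambda,1]$ is arbitrary.

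### A.2 Conservation Laws

Let $\Phi:[0,1]\to\mathbb R$ have all its difference quotients in $[1,1/\lambda]$. In particular, $\Phi(y)-y$ is nondecreasing. The *residual* of a sequence $u^t\in[0,1]^N$ is
$$R_i^t(u)=\Phi(u_i^{t+1})-\Phi(u_i^t)-\big((Pu^t)_i-u_i^t\big).$$
Choose $\theta=\theta(i,t)\in[\lambda,1]$ with $u_i^{t+1}-u_i^t=\theta\,(\Phi(u_i^{t+1})-\Phi(u_i^t))$. Then
$$u_i^{t+1}=(Q_\theta u^t)_i+\theta R_i^t(u). \tag{5}$$
The backward walk with these parameters is called the *walk of $u$*. If $R(u)\ge-\epsilon$, the expected value of $u$ along this walk increases by at most $\epsilon$ per step. If $R(u)\le0$, it does not decrease.

The *nonlinearity* of $\Phi$ on a closed interval $J$ is
$$\Delta(J)=\max_{c,c'\in J,\ \kappa\in[0,1]}\big|\Phi(\kappa c+(1-\kappa)c')-\kappa\Phi(c)-(1-\kappa)\Phi(c')\big|.$$
It is continuous in the endpoints of $J$. On $J$, the function $\Phi$ is within $\Delta(J)$ of its chord, which is taken to have slope $1$ if $J$ is a point. Conversely, if $\Phi$ is within $\eta$ of an affine function on $J$, then $\Delta(J)\le2\eta$.

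A *$p$-average* of $u$ is the average of one agent's values over $p$ consecutive times. The next lemma shows that small nonlinearity controls short averages.

**Lemma 3.** *Suppose that $u^t\in J^N$ and $|R^t(u)|\le\epsilon$ for $t\ge t_0$, and that $\Delta(J)\le D$. Then*
$$|\pi u^t-\pi u^{t_0}|\le2D+\epsilon(t-t_0).$$
*Moreover, every $p$-average starting at a time $t\ge t_0+k$ differs from $\pi u^{t_0}$ by at most*
$$2e^{-\lambda k/(2\tau)}+2D+2kD/p+\epsilon(t+p-t_0).$$

*Proof.* Using the chord, write $\Phi(y)=y/\theta+\text{const}+e(y)$ on $J$, with $\theta\in[\lambda,1]$ and $|e|\le D$. Then
$$u^{t+1}=Q_\theta u^t+\theta\big(R^t(u)+e(u^t)-e(u^{t+1})\big).$$
Applying $\pi$ and summing over time proves the first claim.

Let $w^t=\frac1p(u^t+\dots+u^{t+p-1})$. The $e$-terms telescope, so $\|w^{t+1}-Q_\theta w^t\|_\infty\le\epsilon+2D/p$. Therefore $\|w^t-Q_\theta^kw^{t-k}\|_\infty\le k\epsilon+2kD/p$. Now apply Lemma 1 to $w^{t-k}$, and the first claim to $\pi w^{t-k}$. ∎

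In the other direction, nonlinearity limits how long a walk can remain among extreme values.

**Lemma 4.** *Let $\Delta([c_-,c_+])\ge\eta\ge4\epsilon p>0$ and $S=\lceil12p/(\lambda^2\eta)\rceil$. Suppose that, on the time interval $[t-p,\,t+S+p]$, one has $R(u)\ge-\epsilon$ and all $p$-averages of $u$ exceed $c_+$. Then, with probability at least $1/2$, any backward walk started at time $t+S$ meets a pair $(i,r)$ with $r\ge t$ and $u_i^r\ge c_-$.*

*Symmetrically, if $R(u)\le\epsilon$ and the $p$-averages are below $c_-$, then with probability at least $1/2$ the walk meets a pair with $r\ge t$ and $u_i^r\le c_+$.*

*Proof.* The second statement follows from the first on replacing $u$ by $1-u$ and $\Phi(y)$ by $-\Phi(1-y)$.

Fix a level $c\in[c_-,c_+]$ and write $\Sigma_i[r',r'')=\sum_{r'\le q<r''}(c-u_i^q)$. For $t\le r\le t+S$, define the forward and backward deficits
$$F_i^c(r)=\max_{0\le l\le p}\Sigma_i[r,r+l),\qquad B_i^c(r)=\max_{0\le l\le p}\Sigma_i[r-l,r).$$
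Both lie in $[0,p]$. Sums of length $p$ are negative, so every maximizer has $l<p$. Summing the residual over a window of length at most $p$ gives
$$\sum_jP_{ij}\Sigma_j[r',r'')\ge\Sigma_i[r',r'')+\Phi(u_i^{r'})-\Phi(u_i^{r''})-\epsilon p. \tag{6}$$

Suppose that $r<t+S$ and $u_i^r<c$. Since maximizers have $l<p$,
$$F_i^c(r+1)=F_i^c(r)-(c-u_i^r),\qquad B_i^c(r+1)=B_i^c(r)+(c-u_i^r). \tag{7}$$
In addition,
$$
\begin{aligned}
(PF^c(r))_i&\ge F_i^c(r)-\Phi(c)+\Phi(u_i^r)-\epsilon p,\\
(PB^c(r))_i&\ge B_i^c(r)+\Phi(c)-\Phi(u_i^r)-\epsilon p.
\end{aligned}\tag{8}
$$
For the first inequality, take a maximizer $l$, which is at least $1$, and put $r''=r+l-1$. Maximality gives $u_i^{r''}\le c$, and $\Sigma_i[r,r'')=F_i^c(r)-c+u_i^{r''}$. Apply (6) to $[r,r'')$ and use that $\Phi(y)-y$ is nondecreasing.

For the second, take a maximizer $l$ and put $r'=r-l-1$. Maximality gives $u_i^{r'}\ge c$, and $\Sigma_i[r',r)=B_i^c(r)+c-u_i^{r'}$. Apply (6) to $[r',r)$ in the same way.

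Now choose $c_1,c_3\in[c_-,c_+]$ and $c_2=\kappa c_1+(1-\kappa)c_3$ that attain $\Delta([c_-,c_+])$. If $\Phi(c_2)$ lies above the corresponding chord, put
$$Z=B^{c_2}+\kappa F^{c_1}+(1-\kappa)F^{c_3}.$$
Otherwise exchange $F$ and $B$. In both cases $0\le Z\le2p$. Let $U=\{(i,r):u_i^r<c_-\}$. For $(i,r)\in U$ with $t\le r<t+S$, equations (7) and (8) give
$$Z_i(r+1)=Z_i(r),\qquad (PZ(r))_i\ge Z_i(r)+\eta/2. \tag{9}$$

Let $V=Z$ on $U$ and $V=3p/\lambda$ elsewhere, so that $V\ge Z$. A step from $(i,r+1)\in U$ increases $V$ by at least $\lambda\eta/2$ in expectation. If $(i,r)\in U$, this follows from (9). Otherwise the walk moves to $(i,r)$ with probability at least $\lambda$, and the expected increase is at least $3p-2p\ge\lambda\eta/2$, because $\eta\le1/\lambda$.

The expected number of steps until the walk leaves $U$ or reaches time $t$ is therefore at most $6p/(\lambda^2\eta)\le S/2$. A walk that stays in $U$ takes $S$ steps, so this has probability at most $1/2$. ∎

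## B Proofs

Both upper bounds use the following reduction. Say that a class of regular models *gains $\rho$ in $K$ steps at scale $h$* if
$$\pi\{i:x_i^0\ge\min x^0+h\}\ge\tfrac12\quad\Longrightarrow\quad\min x^K\ge\min x^0+\rho. \tag{10}$$
If $h\le1/4$, this bounds the consensus time by $K\lceil1/(2\rho)\rceil$. Indeed, half of the $\pi$-mass always lies on one side of the midpoint of the opinions, and the classes considered are invariant under $x\mapsto1-x$. So, as long as the spread is at least $2h$, it drops by $\rho$ every $K$ steps.

Below, $m=\min x^0$, the hypothesis of (10) is assumed, and $\tau$ is large.

### B.1 Theorem 2

Let $d=e^{-L}$, $h=\lambda d$, $\theta=s(m)$, and $\kappa=\omega(2d)\le2\omega(d)$. Put $z^t=x^t-m$ and $v^t=\min\{z^t,h\}$.

**Claim.** $\sqrt{v^{t+1}}\ge e^{-\kappa^2/\lambda}\,Q_\theta\sqrt{v^t}$.

*Proof.* Fix $i$, and let $q$ be row $i$ of $Q_\theta$. If $z_i^{t+1}\ge h$, there is nothing to prove. Otherwise $z_i^t<d$, because $z_i^{t+1}\ge\lambda z_i^t$.

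For $j\ne i$, let $w_j=P_{ij}\alpha_{i,j}(x^t)$ if $z_j^t\le d$, and $w_j=q_j$ otherwise. Let $w_i=1-\sum_{j\ne i}w_j\ge\lambda$. When $z_j^t>d$,
$$\alpha_{i,j}(x^t)(z_j^t-z_i^t)\ge\lambda(d-z_i^t)\ge\theta(v_j^t-z_i^t).$$
It follows that $v_i^{t+1}=z_i^{t+1}\ge\sum_jw_jv_j^t$.

By regularity, $|w_j-q_j|\le\kappa P_{ij}$ for $j\ne i$, and so $|w_i-q_i|\le\kappa$. Hence, with sums over $A_i$,
$$\sum_j\frac{q_j^2}{w_j}=1+\sum_j\frac{(q_j-w_j)^2}{w_j}\le1+\frac{2\kappa^2}{\lambda}.$$
The Cauchy–Schwarz inequality now gives $\big(\sum_jq_j\sqrt{v_j^t}\big)^2\le e^{2\kappa^2/\lambda}v_i^{t+1}$. ∎

Take $K=\lceil5\tau/\lambda\rceil$. By Lemma 1, $Q_\theta^K\sqrt{v^0}\ge\sqrt h/4$. Since $K\kappa^2=O(L)$, the claim gives (10) with
$$\rho=\frac h{16}\,e^{-2K\kappa^2/\lambda}=e^{-O(L)}.$$
Thus $T_\omega(\tau)\le\tau e^{O(L)}$. Finally, concavity gives $\omega(d)\ge\omega(1)d$, so $\tau\le Le^{2L}/\omega(1)^2$. ∎

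### B.2 Theorem 3

Extend $s$ by $s(y)=s(1)$ for $y>1$. For $h>0$, define
$$g^t=1-e^{-(x^t-m)/h},\qquad \Phi(1-e^{-z})=\int_0^z\frac{e^{-w}\,dw}{s(m+hw)}\quad(0\le z\le\infty). \tag{11}$$
The derivative of $\Phi$ takes values in $[1,1/\lambda]$, so Appendix A.2 applies. The hypothesis of (10) gives $\pi g^0\ge\frac12(1-e^{-1})>0.31$. Also, $x^t\ge m+hg^t$.

**Lemma 5.** *There is $c_0>0$ such that, for every initial state, $0<\epsilon\le1$ and $0<h\le c_0\epsilon^{(1-\gamma)/(2\gamma)}$ imply $R(g)\ge-\epsilon$.*

*Proof.* For $r\ge\lambda$ and all real $y$,
$$e^{-y}-1+ry\ge\tfrac\lambda6\min\{y^2,|y|\}-2(r-1)^2. \tag{12}$$
To see this, put $r'=(r-\frac\lambda2)/(1-\frac\lambda2)>0$ and write the left side as
$$\tfrac\lambda2(e^{-y}-1+y)+(1-\tfrac\lambda2)(e^{-y}-1+r'y).$$
Here $e^{-y}-1+y\ge\frac13\min\{y^2,|y|\}$, and $e^{-y}-1+r'y\ge r'-1-r'\log r'\ge-(r'-1)^2$.

Fix $i$ and $t$. By the mean value theorem, (5) holds for $g$ with $\theta=s(\xi)$, for some $\xi$ between $x_i^t$ and $x_i^{t+1}$. Let $q$ and $w$ be row $i$ of $Q_\theta$ and of $\mathbf A(x^t)$. For $j\in A_i$, put
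$$r_j=w_j/q_j\ge\lambda,\qquad y_j=(x_j^t-x_i^{t+1})/h .$$
Then $\sum_jw_jy_j=0$.

Let $f(y)=\min\{1,|hy|^{2\gamma}\}$. For $j\ne i$, regularity gives
$$|\alpha_{i,j}(x^t)-\theta|\le\min\big\{1,\ Hh^\gamma(2|y_i|+|y_j|)^\gamma\big\}.$$
Since $q_i\ge\lambda$ and $q_j\ge\lambda P_{ij}$, there is a constant $C_1$ with
$$2\sum_jq_j(r_j-1)^2\le\frac4\lambda\sum_{j\ne i}P_{ij}(\alpha_{i,j}(x^t)-\theta)^2\le C_1\sum_jq_jf(y_j).$$
By (12),
$$\sum_jq_je^{-y_j}-1=\sum_jq_j(e^{-y_j}-1+r_jy_j)\ge\sum_jq_j\Big[\tfrac\lambda6\min\{y_j^2,|y_j|\}-C_1f(y_j)\Big].$$

Let $Y=\max\{1,6C_1/\lambda\}$. The bracket is nonnegative when $|y_j|\ge Y$. For $|y|\le Y$, one has $\min\{y^2,|y|\}\ge y^2/Y$ and
$$f(y)\le c_0^{2\gamma}\epsilon^{1-\gamma}|y|^{2\gamma}\le c_0^{2\gamma}(\epsilon+y^2).$$
If $C_1c_0^{2\gamma}\le\lambda/(6Y)$, every bracket is therefore at least $-\lambda\epsilon$. Consequently,
$$(Q_\theta g^t)_i=1-(1-g_i^{t+1})\sum_jq_je^{-y_j}\le g_i^{t+1}+\lambda\epsilon,$$
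and (5) gives $R_i^t(g)\ge-\epsilon$. ∎

**Constant susceptibility.** Suppose that $s\equiv\theta$. Take $K=\lceil6\tau/\lambda\rceil$, $\epsilon=1/(10K)$, and $h=\min\{\frac14,\,c_0\epsilon^{(1-\gamma)/(2\gamma)}\}$. Lemma 5 gives $g^{t+1}\ge Q_\theta g^t-\epsilon$. By Lemma 1,
$$g^K\ge0.31-2e^{-3}-0.1>0.1 .$$
So the gain is $h/10$ in $K$ steps, and the consensus time is $O(K/h)=O(\tau^{(1+\gamma)/(2\gamma)})$.

**General susceptibility.** Put
$$\ell=\lceil\log_2\tau\rceil,\qquad k=\tau\ell,\qquad\delta=\frac1{100\ell},\qquad\epsilon=\frac1{\tau\ell^6},\qquad h_0=c_1\,\epsilon^{\frac{1-\gamma}{2\gamma}}\ell^{-1/\gamma},$$
where $c_1\le c_0$ is a small constant. It suffices to prove a gain of $h/10$ in $K=O(\tau\ell^5)$ steps, at every scale $h\le h_0$. The consensus time is then
$$O(K/h_0)=O\big(\tau^{\frac{1+\gamma}{2\gamma}}\ell^{2+4/\gamma}\big).$$
Once the spread is below $2h_0$, taking $h$ to be half the spread shrinks it by a factor $19/20$ every $K$ steps. This gives the remark after Theorem 3.

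Suppose, towards a contradiction, that
$$\min x^t<m+h/10\qquad\text{for all }t\le K=C_2\tau\ell^5. \tag{13}$$
Then $\min g^t<0.1$ at these times. The implicit constants below do not depend on $C_2$, which is chosen so that $K$ exceeds every time considered.

Let $n_*=\lceil\log_2k\rceil\le2\ell$ and $D_n=2^{-n}\delta/8$.

**Claim.** For $0\le n\le n_*$ there are a time $t_n=O(n\tau\ell^4)$, a closed interval $J_n\subseteq[0,1]$, and a vector $u\in J_n^N$ such that
$$\Delta(J_n)\le D_n,\qquad u\le g^{t_n},\qquad\pi u\ge0.31-4n\delta .$$

*Proof.* For $n=0$, take $t_0=0$, $J_0=[0,1]$, and $u=g^0$. By (11),
$$|\Phi(y)-y/s(m)|\le\lambda^{-2}\int_0^\infty H(2hw)^\gamma e^{-w}\,dw=O(c_1^\gamma/\ell).$$
So $\Delta(J_0)\le D_0$ if $c_1$ is small.

Assume the claim for some $n<n_*$. Write $J_n=[a,b]$ and $\nu=\pi u$. Then $a<0.1$ and $0.23\le\nu\le b$. The induction step has four parts.

*Step 1: two sequences below $g$.* Let $v$ be the convex combination of $u$ and the constant vector $a$ with $\pi v=\nu-3\delta$. Continue both $u$ and $v$ from time $t_n$ by the rule
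$$\Phi(w_i^{t+1})=\max\big\{\Phi(a),\ \Phi(w_i^t)-w_i^t+(Pw^t)_i-\epsilon\big\}. \tag{14}$$
The right side is nondecreasing in $w^t$ and lies between $\Phi(a)$ and $\Phi(\max w^t)$. Hence both sequences stay in $J_n^N$, have nonincreasing maxima, and have residuals in $[-\epsilon,0]$. By Lemma 5 and the monotonicity of $\min g^t$, the sequence $g$ satisfies (14) with "$\ge$". Thus $u^t,v^t\le g^t$ for $t\ge t_n$.

Put
$$p=\lceil2^{-n}k\rceil,\qquad\eta=\lambda\delta D_n/56,\qquad S=\lceil12p/(\lambda^2\eta)\rceil .$$
Since $2^{-n}k>1$, one has $S=O(\tau\ell^3)$. For large $\tau$, it follows that $4\epsilon p\le\eta$, $\epsilon S\le1/20$, and $\eta\ge\tau^{-2}$.

Starting at time $t_n+k+p$, consider $O(\ell)$ consecutive blocks of $S$ steps, and let $t_{n+1}$ be the end of the last one. On $[t_n+k,\,t_{n+1}+p]$, the error in Lemma 3 is at most
$$2e^{-\lambda\ell/2}+\delta/4+\delta/4+O(\ell^{-2})<\delta .$$
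On this time interval, the $p$-averages of $u$, and hence those of $g$, exceed $\nu-\delta$. Those of $v$ are below $\nu-2\delta$. Lemma 3 also gives $\pi v^{t_{n+1}}\ge\nu-4\delta$.

*Step 2: raising the lower end.* Let $c_-$ be the least point of $[a,\nu-\delta]$ with $\Delta([c_-,\nu-\delta])\le\eta$. Put $a'=\max\{a,c_--\eta\}$. This step shows that $g^{t_{n+1}}\ge a'$.

That is clear if $c_-=a$. Otherwise $\Delta([c_-,\nu-\delta])=\eta$ by continuity. The opinion corresponding to the level $c_-$ is
$$\xi=m-h\log(1-c_-)\le m+h\log(1/\delta).$$
Consider a block $[t,t+S]$ with $m'=\min x^t<\xi$, and let $h'=\min\{h,\xi-m'\}$. From time $t$ on, define $\tilde g$ and $\tilde\Phi$ by (11) with $m',h'$ in place of $m,h$. By Lemma 5, the residual of $\tilde g$ with respect to $\tilde\Phi$ is at least $-\epsilon$.

Lemma 4, applied to $g$ and $\Phi$, holds for every backward walk, and in particular for the walk of $\tilde g$. With probability at least $1/2$, this walk meets an opinion of at least $\xi$ during the block, and there $\tilde g\ge1-e^{-1}$. Optional stopping gives
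$$\tilde g^{\,t+S}\ge\tfrac12(1-e^{-1})-\epsilon S\ge\tfrac14 .$$
Hence $\min x^{t+S}\ge m'+h'/4$. By (13), $h'=h$ is impossible. So each block shrinks the positive part of $\xi-\min x^t$ by a factor $3/4$. After $O(\ell)$ blocks it is at most $\eta h$, which gives $g^{t_{n+1}}\ge c_--\eta$.

*Step 3: lowering the upper end.* Let $c_+$ be the greatest point of $[\nu-2\delta,b]$ with $\Delta([\nu-2\delta,c_+])\le\eta$. Put $b'=\min\{b,c_++\eta\}$. This step shows that $v^{t_{n+1}}\le b'$.

That is clear if $c_+=b$. Otherwise the second part of Lemma 4 applies to $v$. In each block, the walk of $v$ meets a value of at most $c_+$ with probability at least $1/2$. Since $R(v)\le0$, each block at least halves the positive part of $\max v^t-c_+$. After $O(\ell)$ blocks it is at most $\eta$.

*Step 4: the new interval.* By (13) and Step 2, $a'<0.1<b'$. Take $J_{n+1}=[a',b']$ and the vector $\max\{v^{t_{n+1}},a'\}$. This vector lies in $J_{n+1}^N$, is at most $g^{t_{n+1}}$, and has $\pi$-mean at least $\nu-4\delta$.

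It remains to bound the nonlinearity. Let $l_1$ and $l_2$ be the chords of $\Phi$ over $[c_-,\nu-\delta]$ and $[\nu-2\delta,c_+]$, extended affinely. Then
$$|\Phi-l_1|\le2\eta/\lambda\ \text{ on }[a',\nu-\delta],\qquad|\Phi-l_2|\le2\eta/\lambda\ \text{ on }[\nu-2\delta,b'].$$
If $b'\le\nu-\delta$, the first bound covers $J_{n+1}$. Otherwise $|l_1-l_2|\le4\eta/\lambda$ on an interval of length $\delta$, so $|l_1-l_2|\le12\eta/(\lambda\delta)$ on $[0,1]$. In both cases $|\Phi-l_1|\le14\eta/(\lambda\delta)$ on $J_{n+1}$. Therefore
$$\Delta(J_{n+1})\le28\eta/(\lambda\delta)=D_{n+1}.$$
This proves the claim. ∎

Finally, take the vector $u$ given by the claim for $n=n_*$, and continue it by (14). Since $2kD_{n_*}\le\delta/4$, Lemma 3 with $p=1$ gives
$$g^{t_{n_*}+k}\ge u^{t_{n_*}+k}\ge0.23-\delta>0.1 .$$
As $t_{n_*}+k=O(\tau\ell^5)$, this contradicts (13) and completes the proof of Theorem 3. ∎
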